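# The Guaranteed Speedup of Thin Junction Trees: Blocked Gibbs Sampling on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a Gibbs sampler is guaranteed to gain from resampling blocks in parallel, when only the graph of the model is known. Blocks are chosen independently of the current state. The gain is measured by stationary autocorrelation time, counting rounds of block updates against sweeps of single-site updates. Consider any graph and any family of blocks that contains the singletons and is closed under subsets and non-adjacent unions. We show that the worst-case gain on slowly mixing models is the reciprocal of one graph parameter, up to a factor polynomial in the degeneracy. A single distribution over blocks attains this gain for all Markov random fields on the graph at once, with no bound on maximum degree, alphabet size or coupling strength. A discretized Gaussian free field, with a large finite alphabet, gives the matching upper bound. For blocks of treewidth $w$, the proper minor-closed graph classes fall into exactly three types, with guaranteed speedup infinite, $\Theta(w^2)$, or $\Theta(w)$. Planar graphs are of the second type.

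## 1 INTRODUCTION

Blocking is the standard remedy for a Gibbs sampler that mixes slowly. Hamze and de Freitas [2004] proposed resampling whole trees of variables. Gonzalez et al. [2011] introduced two parallel samplers. Their **Chromatic** sampler resamples one color class of the Markov random field (MRF) at a time. Their **Splash** sampler simultaneously resamples non-adjacent blocks of bounded treewidth. They proved that both are ergodic, and found experimentally that Splashes help on strongly coupled models. This leaves open how many sweeps of the Chromatic sampler one round of Splashes is worth.

The classical theory of blocking gives qualitative comparisons [Liu et al., 1994] and exact rates for Gaussian targets [Roberts and Sahu, 1997]. Sharp bounds for block dynamics are known under spatial mixing or spectral independence [Blanca et al., 2017, Blanca and Zhang, 2023], but these hypotheses describe models on which single-site updates already mix rapidly. Leake and Li [2026] bound spectral gaps for disjoint blocks, and their bounds are tight for Gaussians. For arbitrary targets, Lee [2023] shows that resampling $k$ uniformly chosen variables is worth $\Omega(k)$ single-site updates. That guarantee never exceeds a constant number of sweeps per round.

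The closest earlier results concern frustration-free quantum Hamiltonians, a class which includes the generator of the Gibbs sampler. On lattices, grouping sites into regions of diameter $r$ amplifies a small spectral gap by order $r^2$ [Gosset and Mozgunov, 2016, Anshu et al., 2016, Anshu, 2020, Lemm and Xiang, 2022]. Our lower bound on the speedup for grids is essentially contained in that work. Those arguments need bounded degree, and they do not identify the best blocks on a general graph.

In this work we answer the question for every graph of bounded degeneracy. We associate a number $\lambda$, the **leakage**, with a graph and a family of allowed blocks. We prove that the guaranteed speedup lies between $1/(Cd^4\lambda)$ and $2/\lambda$, where $d$ is the degeneracy (Theorem 4.1). The proof has three parts:

1. An inequality for the Gibbs sampler whose constants do not depend on the maximum degree.
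2. A parallel rounding procedure that generates near-optimal Splashes.
3. A ferromagnetic model, built from the dual solution, on which no allowed blocks do better.

For blocks of treewidth $w$ we obtain the following laws. An apex graph is a graph that becomes planar when one vertex is deleted.

| Graph class | Guaranteed speedup for large $w$ |
|---|---|
| Minor-closed, omits some planar graph | infinite |
| Minor-closed, contains all planar graphs, omits some apex graph | $\Theta(w^2)$ |
| Proper minor-closed, contains all apex graphs | $\Theta(w)$ |
| Grids of dimension $D\ge2$ | $\Theta(w^{2/(D-1)})$ |

In particular, attaching one global variable to an image model lowers the guarantee from quadratic to linear.

These results count rounds rather than arithmetic. Junction tree sampling with alphabet size $q$ uses tables of size $q^{w+1}$. The results also concern chains in equilibrium, and we do not claim the same speedup for burn-in from a worst-case state.

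## 2 THE GIBBS SAMPLER

Let $G=(V,E)$ be a graph with $n$ vertices and at least one edge. A **field on $G$** is a distribution
$$\pi(x)\propto\prod_{\mathbf A}F_{\mathbf A}(x_{\mathbf A}),$$
where each $\mathbf A$ is a clique of $G$, the alphabets are finite, and the factors are nonnegative. We assume that single-site changes connect the support of $\pi$, which is automatic for positive factors. Inner products of functions of $x$ are taken in $L^2(\pi)$. The symbol $\mathbb E$ averages over the sampler's choice of sites or blocks, and $C$ denotes an absolute constant that may change from line to line.

For $B\subseteq V$, let $\Pi_B$ be conditional expectation given the variables outside $B$. This orthogonal projection is the transition operator that resamples $B$. Put
$$Q_v=I-\Pi_{\{v\}},\qquad H=\sum_{v\in V}Q_v .$$
Then $\Pi_BQ_v=0$ for $v\in B$, and $H$ is invertible on functions of mean zero. Non-adjacent variables are independent given all the others, so their projections commute. Therefore
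$$\langle Q_ug,Q_vg\rangle=\|Q_uQ_vg\|^2\ge0\qquad\text{whenever }uv\notin E,\tag{2.1}$$
including the case $u=v$.

A **statistic** is a function $f$ with mean zero and norm one. Its **autocorrelation time** under a transition operator $W$ is
$$\tau_W(f)=\sum_{t\ge0}\langle f,W^tf\rangle=\langle f,(I-W)^{-1}f\rangle .$$
Ergodic averages of $f$ have asymptotic variance $2\tau_W(f)-1$. We write $\tau_W=\max_f\tau_W(f)$, which is the relaxation time when $W$ is reversible. The corresponding quantities for the Gibbs sampler that updates each variable at rate one are
$$\tau_H(f)=\langle f,H^{-1}f\rangle,\qquad \tau_H=\max_f\tau_H(f).$$

A **sweep** is a finite sequence of single-site updates, drawn independently of the state, that visits each variable once in expectation. Examples are every fixed scan, the Chromatic sampler, and $n$ steps of random scan. No sweep improves on $\tau_H$ by more than a factor of two. This factor also appears in Greenwood et al. [1998].

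**Proposition 2.1 (Scan Order).** *For every sweep $W$ and every statistic $f$, we have $\tau_H(f)\le2\tau_W(f)$.*

*Proof.* Take $u$ of mean zero and apply the projections of the sweep to it one at a time. This gives $u_0=u,u_1,\dots,u_R$, with increments $b_t=u_{t-1}-u_t=Q_{v_t}u_{t-1}$. By orthogonality,
$$\|u\|^2-\|u_R\|^2=\sum_t\|b_t\|^2 .$$
The increments all vanish almost surely only if $Hu=0$. Hence $\|W\|<1$ on functions of mean zero.

Now let $u=(I-W)^{-1}f$, so that $f=\mathbb E\sum_tb_t$. Since $\langle u,u-u_R\rangle\ge\frac12(\|u\|^2-\|u_R\|^2)$, we have
$$\mathbb E\sum_t\|b_t\|^2\le2\tau_W(f).\tag{2.2}$$
For $g=H^{-1}f$ we have $\mathbb E\sum_t\|Q_{v_t}g\|^2=\langle g,Hg\rangle=\tau_H(f)$. Thus
$$\tau_H(f)=\mathbb E\sum_t\langle b_t,Q_{v_t}g\rangle\le\sqrt{2\tau_W(f)\,\tau_H(f)}.\qquad\square$$

## 3 THE CHROMATIC SAMPLER ON SPARSE GRAPHS

The **degeneracy** $d$ of $G$ is the least integer such that every subgraph has a vertex of degree at most $d$. Planar graphs have $d\le5$, although their maximum degree is unbounded. By repeatedly deleting a vertex of least degree, we fix an orientation of the edges with out-degrees at most $d$, and a proper coloring with $d+1$ colors. Set $\kappa=d(d+1)$.

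By (2.1), the only terms in the expansion of $\|Hg\|^2$ that can be negative come from edges. Bounding them one at a time gives a constant that grows with the maximum degree. We instead collect the edges entering each vertex, and charge them to the nonnegative terms.

**Lemma 3.1 (Edge Terms).** *For any function $g$, let $g_v=Q_vg$ and $\mathcal E=\langle g,Hg\rangle$. Let $N$ be the sum of $\langle g_u,g_v\rangle$ over ordered pairs with $uv\notin E$, including $u=v$. Then*
$$N\le4\kappa\mathcal E+2\|Hg\|^2,\tag{3.1}$$
*and for all weights $a\in[0,1]^E$,*
$$\Big|\sum_{uv\in E}a_{uv}\langle g_u,g_v\rangle\Big|\le2\kappa\mathcal E+\tfrac12\|Hg\|^2.\tag{3.2}$$

*Proof.* Write $X(a)$ for the sum in (3.2). Using the orientation,
$$X(a)=\sum_u\langle g_u,z_u\rangle,\qquad z_u=\sum_{v\to u}a_{uv}g_v .$$
Split $z_u$ according to the color of $v$. Vertices of equal color are non-adjacent, so Cauchy–Schwarz and (2.1) give
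$$\|z_u\|^2\le(d+1)\sum_{\substack{v\to u,\ v'\to u\\ v,v'\text{ of equal color}}}\langle g_v,g_{v'}\rangle .$$
An ordered pair $(v,v')$ has at most $d$ common out-neighbors. Hence $\sum_u\|z_u\|^2\le\kappa N$. Since $\sum_u\|g_u\|^2=\mathcal E$,
$$|X(a)|\le\sqrt{\kappa\mathcal EN}\le\kappa\mathcal E+N/4.\tag{3.3}$$
Taking $a\equiv1$ gives
$$\|Hg\|^2=N+2X(1)\ge N/2-2\kappa\mathcal E,$$
which is (3.1). Substituting (3.1) into (3.3) gives (3.2). $\square$

As a first consequence, $\tau_H$ describes the Chromatic sampler up to constants. The following is a form of the detectability lemma [Aharonov et al., 2009, Anshu et al., 2016] in which degeneracy replaces maximum degree.

**Proposition 3.2 (Chromatic Sweeps).** *Let $W$ be a sweep of the Chromatic sampler with $k$ colors. For every field on $G$ and every statistic $f$,*
$$\tfrac12\tau_H(f)\le\tau_W(f)\le k(k+1)\big(4\kappa\,\tau_H(f)+2\big).$$

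*Proof.* The left inequality is Proposition 2.1. For the right one, let $u=(I-W)^{-1}f$. Number the color classes $V_1,\dots,V_k$ in the order in which their projections act on $u$, and put $u_0=u$ and $u_i=\Pi_{V_i}u_{i-1}$. The derivation of (2.2) applies to these $k$ increments, so
$$\|u-\Pi_{V_i}u\|^2\le\|u-u_i\|^2\le2i\,\tau_W(f).$$
Let $g=H^{-1}f$ and $h_i=\sum_{v\in V_i}Q_vg$. Then $f=\sum_ih_i$ and $\Pi_{V_i}h_i=0$, and $\sum_i\|h_i\|^2\le N$ by (2.1). Therefore
$$\tau_W(f)=\sum_i\langle h_i,u-\Pi_{V_i}u\rangle\le\sqrt{N\,k(k+1)\,\tau_W(f)} .$$
The claim follows from (3.1). $\square$

## 4 THE OPTIMAL SPLASH SAMPLER

A **block family** $\mathcal B$ is a collection of vertex sets that contains every singleton, is closed under subsets, and contains the union of any two disjoint members with no edge between them. The main example is $\mathcal T_w$, the family of sets that induce a subgraph of treewidth at most $w$. The connected components of a block are its **Splashes**. They are conditionally independent given the variables outside the block.

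A **$\mathcal B$-sampler** (Alg. 1) is specified by a distribution on $\mathcal B$. Its transition operator $P=\mathbb E\,\Pi_B$ is reversible with respect to $\pi$.

> **Algorithm 1: One Round of a $\mathcal B$-Sampler**
>
> 1. Draw $B\in\mathcal B$, independently of the state and of earlier rounds.
> 2. In parallel, resample each component of $B$ given the variables outside $B$.

The **guaranteed speedup** is the gain that remains on the least favorable slow models, when the sampler may be tuned to the model:
$$s(G,\mathcal B)=\lim_{T\to\infty}\ \inf_{\pi:\ \tau_H\ge T}\ \sup_{P}\ \frac{\tau_H}{\tau_P}.$$
Here $\pi$ ranges over fields on $G$ and $P$ over $\mathcal B$-samplers. By Proposition 3.2, using the Chromatic sampler with $d+1$ colors as the baseline changes $s$ by at most a polynomial in $d$.

The **leakage** $\lambda(G,\mathcal B)$ is the maximum of $\sum_vm_v$ over vertex masses $m\ge0$ and edge conductances $c\ge0$ such that $\sum_ec_e=1$ and
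$$\sum_vm_v\,\varphi(v)^2\le\sum_{uv\in E}c_{uv}\big(\varphi(u)-\varphi(v)\big)^2\quad\text{whenever }\operatorname{supp}\varphi\in\mathcal B.\tag{4.1}$$
It is large when some weighted random walk on $G$ escapes quickly from every block. Testing (4.1) on indicators of single vertices gives $m_v\le\sum_uc_{uv}$. So the maximum is attained, and $\lambda\le2$.

**Theorem 4.1 (Guaranteed Speedup).** *Let $G$ have degeneracy $d$, let $\mathcal B$ be a block family, and let $\lambda=\lambda(G,\mathcal B)$.*

*(a) For every $\varepsilon>\lambda$ there is a distribution on $\mathcal B$, depending only on $G$, $\mathcal B$ and $\varepsilon$, such that for every field on $G$ and every statistic $f$,*
$$\tau_P(f)\le Cd+Cd^4\varepsilon\,\tau_H(f).$$

*(b) With the convention $1/0=\infty$,*
$$\frac1{Cd^4\lambda}\le s(G,\mathcal B)\le\frac2\lambda .$$

Some dependence on $d$ is necessary. On the complete graph with singleton blocks, take a slow permutation-invariant field. The spectral gap is concave and symmetric in the selection probabilities, so uniform selection is optimal. Thus $s\le1/n$, although $\lambda\le2$.

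We prove the theorem in three parts. We first bound the autocorrelation time for blocks that support a slowly varying weight. We then generate such blocks. Finally, we construct the worst-case model.

### 4.1 Smooth Splashes

An **$(A,\varepsilon)$-profile** is a random function $\chi:V\to[0,\infty)$ such that
$$\mathbb E\chi_v=1,\qquad\mathbb E\chi_v^2\le A,\qquad\mathbb E(\chi_u-\chi_v)^2\le\varepsilon$$
for every vertex $v$ and every edge $uv$. The sampler uses only the support of $\chi$. Its values serve the analysis.

Weights of this kind are standard in domain decomposition [Toselli and Widlund, 2005]. Expanding the square of a weighted sum of projections is the method of Knabe [1988], as refined by Gosset and Mozgunov [2016].

**Theorem 4.2 (Smooth Splashes).** *Let $\chi$ be an $(A,\varepsilon)$-profile, and let $P$ resample $B=\operatorname{supp}\chi$. For every field on $G$ and every statistic $f$,*
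$$\tau_P(f)\le4A+4\kappa\varepsilon\,\tau_H(f).$$

*Proof.* Since $\chi\ge0$, we may assume $\varepsilon\le2A$. Let $g=H^{-1}f$ and $g_v=Q_vg$, and define
$$h=\sum_v\chi_vg_v .$$
Then $\mathbb Eh=f$ and $\Pi_Bh=0$. For every function $u$,
$$\langle f,u\rangle=\mathbb E\langle h,u-\Pi_Bu\rangle\le\big(\mathbb E\|h\|^2\big)^{1/2}\langle u,(I-P)u\rangle^{1/2}.$$
Taking $u=f$ shows that $I-P$ is positive definite on functions of mean zero. Taking $u=(I-P)^{-1}f$ then gives
$$\tau_P(f)\le\mathbb E\|h\|^2.$$

To bound the right side, pad each $\chi_v$ to a unit vector in the direct sum of the $L^2$ space of the profile with $\mathbb R$:
$$\psi_v=\Big(\frac{\chi_v}{\sqrt{2A}},\ \sqrt{1-\frac{\mathbb E\chi_v^2}{2A}}\Big).$$
The map $t\mapsto\sqrt{1-t^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$, so $\|\psi_u-\psi_v\|^2\le\varepsilon/A$ on every edge. The padding coordinate contributes a squared norm to the double sum below, and $\langle\psi_u,\psi_v\rangle=1-\frac12\|\psi_u-\psi_v\|^2$. Hence
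$$\frac{\mathbb E\|h\|^2}{2A}\le\sum_{u,v}\langle\psi_u,\psi_v\rangle\langle g_u,g_v\rangle=\|Hg\|^2-\sum_{\{u,v\}}\|\psi_u-\psi_v\|^2\langle g_u,g_v\rangle .$$
By (2.1), dropping the non-adjacent pairs from the last sum can only increase the right side. We bound the remaining edge terms by (3.2), using $\|Hg\|=1$ and $\mathcal E=\tau_H(f)$:
$$\mathbb E\|h\|^2\le2A+2\varepsilon\big(2\kappa\tau_H(f)+\tfrac12\big)\le4A+4\kappa\varepsilon\,\tau_H(f).\qquad\square$$

### 4.2 Parallel Splash Generation

An **$\varepsilon$-partition of unity** is a finite family of functions $\varphi_j\ge0$, each with support in $\mathcal B$, such that
$$\sum_j\varphi_j(v)^2=1\quad(v\in V),\qquad\sum_j\big(\varphi_j(u)-\varphi_j(v)\big)^2\le\varepsilon\quad(uv\in E).$$
Such families, and dualities like the next one, are familiar from Property A in coarse geometry [Yu, 2000, Sako, 2014].

**Lemma 4.3 (Duality).** *An $\varepsilon$-partition of unity exists for every $\varepsilon>\lambda$.*

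*Proof.* To each finite family of functions with supports in $\mathcal B$, associate the point $(a,b)\in\mathbb R^V\times\mathbb R^E$ given by
$$a_v=\sum_j\varphi_j(v)^2,\qquad b_{uv}=\sum_j(\varphi_j(u)-\varphi_j(v))^2 .$$
These points form a convex cone. Suppose the cone misses the open convex set on which all $a_v>1$ and all $b_e<\varepsilon$. Then some nonzero functional $m\cdot a-c\cdot b$ is nonpositive on the cone and nonnegative on that set.

The first property is (4.1). The second forces $m,c\ge0$ and $\sum m_v\ge\varepsilon\sum c_e$. Since $m_v\le\sum_uc_{uv}$, we have $c\ne0$. Normalizing $c$ gives $\lambda\ge\varepsilon$, a contradiction.

So some family has all $a_v>1$ and all $b_e<\varepsilon$. Take absolute values, and project each vector $(\varphi_j(v))_j$ onto the unit ball. Neither operation increases distances or enlarges supports. $\square$

Each $\varphi_j$ may cover only a tiny part of the graph, so one round must pack many of them into a single block. Alg. 2 lets them compete through exponential clocks, as in Buchbinder et al. [2013]. It keeps a vertex only when the winner there has a clear margin, and that margin provides the profile.

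> **Algorithm 2: Splash Generation from a Partition of Unity**
>
> 1. Draw independent $T_j\sim\mathrm{Exp}(1)$.
> 2. In parallel, each vertex $v$ computes the scores $y_j(v)=\varphi_j(v)^2/T_j$. Its *winner* is the index with the largest score.
> 3. Set $h_v=\max\{0,\,1-2y_{(2)}(v)/y_{(1)}(v)\}$, where $y_{(1)}\ge y_{(2)}$ are the two largest scores. Take $y_{(2)}=0$ if there is only one index.
> 4. Call an edge $uv$ a *conflict* if $h_u,h_v>0$ and the two winners differ.
> 5. Set $\xi_v=0$ if some edge directed out of $v$ is a conflict, and $\xi_v=h_v$ otherwise. Return $B=\operatorname{supp}\xi$.

**Lemma 4.4 (Rounding).** *Given an $\varepsilon$-partition of unity with $\varepsilon\le1/(1024d)$, Alg. 2 returns a member of $\mathcal B$, and $\chi_v=\xi_v/\mathbb E\xi_v$ is a $(16,Cd\varepsilon)$-profile.*

*Proof.* The vertices of $B$ with winner $j$ lie in $\operatorname{supp}\varphi_j$. Step 5 leaves no edge between vertices of $B$ with different winners. Hence $B\in\mathcal B$.

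*Scores at adjacent vertices.* Fix an edge $uv$, and let
$$Y=\max\{y_{(1)}(u),y_{(1)}(v)\},\qquad\Delta=\max_j|y_j(u)-y_j(v)|/Y .$$
Put $b_j=\max\{\varphi_j(u),\varphi_j(v)\}$ and $e_j=|\varphi_j(u)-\varphi_j(v)|$, and discard indices with $b_j=0$. The variables $Z_j=T_j/b_j^2$ are independent exponentials of total rate at least one, and $Y=1/Z_{\min}$. Since $|\varphi_j(u)^2-\varphi_j(v)^2|\le2e_jb_j$,
$$\Delta^2\le\sum_j\frac{4e_j^2}{b_j^2}\Big(\frac{Z_{\min}}{Z_j}\Big)^2 .$$
We claim that $\mathbb E(Z_{\min}/Z_j)^2\le4b_j^2$. This is immediate if $b_j^2>1/2$. Otherwise $Z'=\min_{i\ne j}Z_i$ has mean at most 2. The density of $Z_j$ is at most $b_j^2$, so
$$\mathbb E\Big(\frac{Z_{\min}}{Z_j}\Big)^2\le b_j^2\,\mathbb E\int_0^\infty\min\{1,Z'/z\}^2\,dz=2b_j^2\,\mathbb EZ'\le4b_j^2 .$$
It follows that $\mathbb E\Delta^2\le16\varepsilon$.

*Margins and conflicts.* Order statistics are 1-Lipschitz in the maximum norm. So the ratios $y_{(2)}/y_{(1)}$ at $u$ and $v$ differ by at most $2\Delta$, and $|h_u-h_v|\le4\Delta$.

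If $uv$ is a conflict, the index that attains $Y$ at one endpoint scores less than $Y/2$ at the other. Then $\Delta>1/2$, an event of probability at most $64\varepsilon$. Each vertex has at most $d$ outgoing edges, so $\Pr(\xi_v\ne h_v)\le64d\varepsilon$. Writing $\|\cdot\|_2$ for the root mean square over the clocks,
$$\|\xi_u-\xi_v\|_2\le16\sqrt\varepsilon+16\sqrt{d\varepsilon}\le32\sqrt{d\varepsilon}.$$

*Normalization.* The times $T_j/\varphi_j(v)^2$ are independent exponentials of total rate one. The smallest, $Z$, is $\mathrm{Exp}(1)$. Given $Z$ and the winner, the wait for the next time is exponential with rate at most one. So the second time exceeds $4Z$ with probability at least $\mathbb Ee^{-3Z}=1/4$, and in that event $h_v\ge1/2$. Therefore
$$\mu_v:=\mathbb E\xi_v\ge\tfrac18-64d\varepsilon\ge\tfrac1{16}.$$
Since $0\le\xi_v\le1$, we get $\mathbb E\chi_v^2\le1/\mu_v\le16$. Finally,
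$$\chi_u-\chi_v=\frac{(\xi_u-\xi_v)+\chi_v(\mu_v-\mu_u)}{\mu_u},$$
so $\|\chi_u-\chi_v\|_2\le80\|\xi_u-\xi_v\|_2\le C\sqrt{d\varepsilon}$. $\square$

*Proof of Theorem 4.1(a).* If $\varepsilon\le1/(1024d)$, combine Lemmas 4.3 and 4.4 with Theorem 4.2. Otherwise, let $\chi$ be $d+1$ times the indicator of a uniformly chosen color class. Its support is in $\mathcal B$, and it is a $(d+1,\,2(d+1))$-profile. In this case $2(d+1)\le Cd^2\varepsilon$, so Theorem 4.2 again gives the claim. $\square$

Maximizing over $f$, and letting $T\to\infty$ and then $\varepsilon\downarrow\lambda$, gives the lower bound in Theorem 4.1(b).

### 4.3 The Worst-Case Model

We use the optimal conductances as the couplings of a Gaussian free field with a small mass. To keep the alphabets finite, we replace each Gaussian by a sum of signs, in the manner of Simon and Griffiths [1973].

*Proof of the upper bound in Theorem 4.1(b).* Assume $\lambda>0$, and let $(m,c)$ attain it. A vertex that lies on no edge of positive conductance has zero mass. So some connected component $U$ of the positive edges satisfies $m(U)\ge\lambda c(U)>0$, where $m(U)$ and $c(U)$ are its total mass and conductance. Give the vertices outside $U$ a one-letter alphabet.

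*The model.* Let $L$ be the Laplacian on $U$ with weights $c$. For small $\delta>0$, let $K=L+\delta\operatorname{diag}(m)$, let $\Gamma$ be the diagonal part of $K$, and put
$$J=I-\Gamma^{-1/2}K\Gamma^{-1/2}.$$
The matrix $J$ is nonnegative, irreducible, and supported on edges of $G$. Write its largest eigenvalue as $1-\gamma$. The kernel of $L$ consists of the constants, so first-order perturbation of this simple eigenvalue gives
$$\gamma=\frac{\delta\,m(U)}{2c(U)}+O(\delta^2)\ge\frac{\delta\lambda}2-O(\delta^2).\tag{4.2}$$
Let $\nu_M$ be the law of $M^{-1/2}$ times a sum of $M$ independent fair signs, and define
$$\pi(y)\propto\exp\big(\tfrac12y^\top Jy\big)\prod_{v\in U}\nu_M(y_v).$$
This is a pairwise field on $G$ with positive factors.

*Single-site updates.* We show that $\tau_H\le1/\gamma$ by the standard Dobrushin argument (see Wu [2006]). The conditional law of $y_v$ is $\nu_M$ tilted by $e^{\theta y_v}$, with $\theta=(Jy)_v$. This law increases stochastically in $\theta$, and its mean $\sqrt M\tanh(\theta/\sqrt M)$ is 1-Lipschitz. Let $\ell_v(f)$ be the Lipschitz constant of $f$ in coordinate $v$. The monotone coupling gives
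$$\ell_u(\Pi_{\{v\}}f)\le\ell_u(f)+J_{uv}\ell_v(f)\quad(u\ne v),\qquad\ell_v(\Pi_{\{v\}}f)=0 .$$
Let $a>0$ be the Perron vector of $J$, and put $[f]=\sum_va_v\ell_v(f)$. Summing these inequalities gives
$$\big[(|U|I-H)f\big]\le(|U|-\gamma)\,[f].$$
Applied to nonconstant eigenfunctions, this shows that every nonzero eigenvalue of $H$ is at least $\gamma$.

*Block updates.* Put $x=\Gamma^{-1/2}y$ and $f=\sum_vm_vx_v$, which has mean zero by symmetry. We have $y^\top Jy\le(1-\gamma)|y|^2$, and $\int e^{ty^2/2}d\nu_M\le(1-t)^{-1/2}$ for $0\le t<1$. By the central limit theorem and uniform integrability, the covariance of $x$ therefore tends to $K^{-1}$ as $M\to\infty$.

Consider the Gaussian with this covariance. Since $K\mathbf 1=\delta m$, the variance of $f$ is $m(U)/\delta$. For $B\in\mathcal B$, its conditional variance given the variables outside $B$ is
$$\max_{\operatorname{supp}\varphi\subseteq B\cap U}\big(2m\cdot\varphi-\varphi^\top K\varphi\big)\le\max_\varphi\sum_{v\in U}m_v\big(2\varphi(v)-\varphi(v)^2\big)=m(U),$$
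where the inequality is (4.1).

Under $\pi$, the quantity $\|f-\Pi_Bf\|^2$ is at most the mean squared error of the Gaussian linear predictor, and that error depends only on the covariance. Thus for large $M$,
$$\|f-\Pi_Bf\|^2\le\delta(1+\delta)\|f\|^2\qquad\text{for every }B\in\mathcal B.\tag{4.3}$$

Averaging (4.3) shows that every $\mathcal B$-sampler has $\tau_P\ge1/(\delta(1+\delta))$. Summing it over singletons gives $\tau_H\ge1/(n\delta(1+\delta))$, which tends to infinity as $\delta\to0$. By (4.2),
$$\frac{\tau_H}{\tau_P}\le\frac{\delta(1+\delta)}\gamma\le\frac2\lambda+o(1).\qquad\square$$

Cycling through blocks in a chosen order does not escape this bound. Let $W$ consist of $R$ block updates chosen independently of the state, and normalize the function $f$ above. With the increments of Proposition 2.1, we have $1=\mathbb E\sum_t\langle b_t,f-\Pi_{B_t}f\rangle$. Then (2.2) and (4.3) give $R\,\tau_W(f)\ge1/(2\delta(1+\delta))$.

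## 5 APPLICATIONS

### 5.1 Thin Junction Trees

For a graph class $\mathcal G$, let $s_{\mathcal G}(w)$ be the infimum of $s(G,\mathcal T_w)$ over its graphs with at least one edge. A minor-closed class is *proper* if it omits some graph. We use the following published results, in which $t$ depends only on the class.

- **(F1)** A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose deletion leaves no component with more than half of the original vertices [Robertson and Seymour, 1986a].
- **(F2)** A minor-closed class that omits a planar graph has bounded treewidth [Robertson and Seymour, 1986b].
- **(F3)** If a minor-closed class omits an apex graph, each of its graphs has a layering $\ell:V\to\mathbb Z$, with $|\ell(u)-\ell(v)|\le1$ on edges, in which any $r$ consecutive layers induce treewidth at most $tr$. For planar graphs one can take $t=3$ [Dujmović et al., 2017].
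- **(F4)** In a proper minor-closed class, for every $r\ge2$, the vertices of each graph can be split into $r$ parts so that any $r-1$ of them induce treewidth at most $tr$ [Demaine et al., 2005].
- **(F5)** A proper minor-closed class has bounded degeneracy [Mader, 1967].

The upper bounds on the speedup come from two leakage estimates.

**Lemma 5.1 (Leakage of Grids).** *Let $D\ge2$ and $R^{D-1}>3D(w+1)$.*

*(a) Every graph that contains the grid $[R]^D$ has $\lambda(G,\mathcal T_w)\ge1/(33D^2R^2)$.*

*(b) For $D=2$, the grid $[R]^2$ with an extra vertex joined to all others has $\lambda(G,\mathcal T_w)\ge1/(16R)$.*

*Proof.* Let $B$ be a subset of the grid inducing treewidth at most $w$. We claim that in some direction, at least a fraction $1/(8D)$ of the axis-parallel lines contain a vertex outside $B$.

Suppose not, and let $S$ be the separator of $B$ given by (F1). Join two independent uniform points of the grid by changing one coordinate at a time. The segment in each direction lies on a uniformly distributed line. So the path stays in $B\setminus S$ with probability at least
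$$1-\frac18-\frac{D(w+1)}{R^{D-1}}>\frac12 .$$
But every component of $B\setminus S$ has at most $R^D/2$ vertices, so this probability is at most $1/2$. This proves the claim.

(a) Let $\varphi$ be supported in $B$. Let $\bar\varphi$ be its mean over the grid, and let $\mathcal D$ be the sum of its squared differences over grid edges. Let $Z$ be the union of the lines given by the claim. Each of these lines contains a zero of $\varphi$, so $\sum_Z\varphi^2\le R^2\mathcal D$. The Poincaré inequality for the grid gives $\sum(\varphi-\bar\varphi)^2\le R^2\mathcal D$. Hence $|Z|\bar\varphi^2\le4R^2\mathcal D$, and
$$\sum\varphi^2=\sum(\varphi-\bar\varphi)^2+R^D\bar\varphi^2\le33DR^2\mathcal D .$$
The grid has at most $DR^D$ edges. Uniform masses and conductances on the grid therefore give the bound.

(b) Put conductance $R^{-2}$ on each edge at the extra vertex, and put mass $1/(16R)$ on that vertex. By the claim, every block omits at least $R/16$ grid vertices, so (4.1) holds. $\square$

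**Theorem 5.2 (Trichotomy).** *Let $\mathcal G$ be a proper minor-closed class. For all sufficiently large $w$, with constants depending only on $\mathcal G$:*

1. *If $\mathcal G$ omits a planar graph, then $s_{\mathcal G}(w)=\infty$.*
2. *If $\mathcal G$ contains all planar graphs and omits an apex graph, then $s_{\mathcal G}(w)=\Theta(w^2)$.*
3. *If $\mathcal G$ contains all apex graphs, then $s_{\mathcal G}(w)=\Theta(w)$.*

*Proof.* In case 1, the whole graph is a block by (F2), so we can achieve $\tau_P=1$. In the other cases, $\kappa$ is bounded by (F5). By Theorem 4.2, an $(A,\varepsilon)$-profile with support in $\mathcal T_w$ gives $s\ge1/(4\kappa\varepsilon)$.

In case 2, take the layering of (F3), let $r=\lfloor w/t\rfloor\ge3$, and draw $\sigma$ uniformly modulo $r$. Define
$$\chi_v=1-\cos\frac{2\pi(\ell(v)-\sigma)}r.\tag{5.1}$$
The support omits every $r$-th layer, as in Baker [1994], so it belongs to $\mathcal T_w$. We have $\mathbb E\chi_v=1$ and $\mathbb E\chi_v^2=3/2$. On edges,
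$$\mathbb E(\chi_u-\chi_v)^2\le1-\cos(2\pi/r)\le2\pi^2/r^2 .$$
This gives the lower bound. The upper bound follows from Theorem 4.1(b) and Lemma 5.1(a), with $D=2$ and $R=6w+7$.

In case 3, take the partition of (F4) with $r=\lfloor w/t\rfloor\ge2$. Let $\chi$ vanish on a uniformly chosen part and equal $r/(r-1)$ elsewhere. This is a $(2,8/r)$-profile with support in $\mathcal T_w$. The upper bound follows from Theorem 4.1(b) and Lemma 5.1(b). $\square$

On a planar graph the resulting sampler is simple: freeze every $r$-th layer at a random offset, and resample the rest with junction trees of width at most $3r$. For every field, every statistic and every sweep $W$, it satisfies
$$\tau_P(f)\le6+C\,\tau_W(f)/r^2 .$$

**Theorem 5.3 (Grids).** *For fixed $D\ge2$, the class of grids $[L]^D$ has $s_{\mathcal G}(w)=\Theta(w^{2/(D-1)})$ as $w\to\infty$.*

*Proof.* The upper bound follows from Lemma 5.1(a) and Theorem 4.1(b). For the lower bound, multiply $D$ independent copies of (5.1), one for each coordinate. The result is a $\big((3/2)^D,\ (3/2)^{D-1}2\pi^2/r^2\big)$-profile. Its support consists of non-adjacent boxes of side less than $r$, each of treewidth at most $r^{D-1}$. Take $r=\lfloor w^{1/(D-1)}\rfloor$ in Theorem 4.2. $\square$

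### 5.2 Distributed Sampling

Suppose each vertex is a processor with unlimited local computation, and in each communication round it may send arbitrary messages to its neighbors. Assume that $n$, $d$, the edge orientation and a bound $T\ge\max\{1,\tau_H\}$ are given. By Proposition 2.1, the Chromatic sampler has autocorrelation time at least $\tau_H/2$ sweeps, each of which needs communication. Splashes reduce the communication to roughly the square root.

**Corollary 5.4 (Square-Root Communication).** *In this model, every field on $G$ has a block sampler with $\tau_P\le C$ that uses $O(d^{3/2}\sqrt T\log n)$ communication rounds per step.*

*Proof.* For an integer $r\ge\ln n$, put $\beta=(\ln n)/r$. Define a vector $\phi(v)\in\mathbb R^V$ by
$$\phi_j(v)=\max\{0,\ e^{-\beta\operatorname{dist}(j,v)}-1/n\}.$$
Then $|\phi(v)|\ge1/2$. On an edge we have $|\phi_j(u)-\phi_j(v)|\le2\beta(\phi_j(v)+1/n)$, and so $|\phi(u)-\phi(v)|\le6\beta|\phi(v)|$. Normalizing these vectors gives a $144\beta^2$-partition of unity for the family of sets whose components each lie in a ball of radius $r$.

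Take $r=\lceil Cd^{3/2}\sqrt T\ln n\rceil$ with $C$ large. Lemma 4.4 and Theorem 4.2 then give $\tau_P=O(1)$. Alg. 2 needs information from distance at most $r+1$. Each Splash can be collected, resampled and returned by its winner in $O(r)$ rounds. $\square$

### 5.3 A Local Criterion for Rapid Mixing

The comparison also gives information about the single-site sampler. The next result extends the inverse-square finite-size criteria for lattices, cited in Section 1, to fields on planar graphs of arbitrary degree.

**Corollary 5.5 (From Strips to Planar Graphs).** *There is an absolute constant $c>0$ with the following property. Consider a field on a planar graph with a layering, and let $r\ge3$. Suppose that on every set of $r-1$ consecutive layers, under every feasible boundary condition, the rate-one Gibbs sampler has relaxation time at most $t_0\le cr^2$. Then $\tau_H\le12t_0$.*

*Proof.* Use the profile (5.1). Given the frozen layers, the strips are independent, so their product also has relaxation time at most $t_0$. Hence $I-P\preceq t_0H$. Since $\kappa\le30$, Theorem 4.2 gives
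$$\tau_H\le t_0\tau_P\le6t_0+240\pi^2\,t_0\tau_H/r^2 .$$
Take $c=1/(480\pi^2)$. $\square$

## 6 CONCLUSION

On graphs of bounded degeneracy, the guaranteed benefit of state-independent blocking is determined, up to constants, by the leakage of the blocks. A distribution over Splashes that never looks at the factors attains this benefit on every model. A discretized Gaussian free field shows that tuning the blocks to the model cannot improve the order of the guarantee. For thin junction trees the guarantee is quadratic in the treewidth on planar graphs, and linear once arbitrary apex graphs are allowed. Particular models can gain much more.

Three questions remain open here. We do not know the optimal dependence on the degeneracy. Our worst-case models have large alphabets, so better guarantees may hold for binary variables. Finally, our Splash distributions are explicit for the classes of Section 5, but we give no efficient algorithm for finding a near-optimal partition of unity on a general graph.
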